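# Instance-Optimal Fairness Audit Under Partial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier must be audited for equalized odds, but outcomes are recorded only for the people it accepts, and every further label has a price. Das, Sharma, Nanavati, Shiragur and Deshpande (2025) introduced this problem. Their blackbox auditor is near-optimal on one family of hard instances.

We determine the optimal cost, up to universal constants, for every choice of group-wise confusion matrices, any number $K$ of groups, any thresholds and any error probability $\delta\le 1/4$. We give an explicit cost bound that is never worse than theirs and can be smaller by a factor $\varepsilon^{-2}$, where $\varepsilon$ is the tolerance. We also design a single auditor that competes with the optimum on every instance, up to a small adjustable slack and an additive cost of $O(K)$ labels. On fair instances its overhead is doubly logarithmic and independent of $K$. On unfair instances it is nearly linear in $K$. Both the double logarithm and the factor $K$ are unavoidable. In the exponential-family mixture model, we remove the separation assumption and reduce the cost to zero.

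## 1 Introduction

Equalized odds [HPS16] compares acceptance rates across groups, conditionally on the true outcome. A lender cannot read these rates off its records, because it never learns whether a rejected applicant would have repaid. An auditor can find out by overriding some rejections, and must then pay for the resulting defaults.

Das et al. [DSN+25] formalized the task of keeping this cost small. Their algorithm `RS-Audit` has cost

$$
O\Big(\log\frac K\delta\sum_{a}\sum_{y}\frac{c_{feat}\,\mathbb P[f=0\mid A=a]+c_{lab}\,\mathbb P[f=0,Y=0\mid A=a]}{\mathbb P[Y=y\mid A=a]}\cdot\frac1{\varepsilon^2}\Big). \tag{1}
$$

Their lower bound is for a particular two-group family, with fairness threshold zero and true positive rate $1/2$. It leaves open what an audit must cost for other classifiers, for a positive threshold, or for many groups. We answer this question.

### 1.1 Our Contributions

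- We replace the factor $\varepsilon^{-2}$ in (1) by a smaller explicit factor (Theorem 1). For exactly fair classifiers and threshold zero, every non-degenerate term of the new bound is necessary (Corollary 1).
- We show that the optimal cost of every instance equals, up to universal constants, the price of its cheapest *box certificate* (Theorem 2).
- We give one auditor that competes with this price without knowing the instance (Theorem 3), and we prove lower bounds on the overhead of any auditor (Theorem 4).
- In the mixture model, we audit at zero cost and with no separation assumption (Theorem 5).

### 1.2 Important Remarks on Our Contributions

- Two structural facts drive the characterization. Unfairness is always witnessed by two groups, so certifying fairness resembles vertex cover. The fair ways of filling in the missing labels form a lattice, so refuting all of them also takes only two groups.
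- As in (1), an instance is described by its confusion matrices. Optimality is in the worst case over feature distributions with those matrices.
- We optimize audit cost, not running time or the amount of free data.

### 1.3 Related work

**Auditing with Partial Feedback.** The model, and the view of accepted records as truncated samples, are due to [DSN+25]. Outcome-dependent label costs appear earlier in [SSS13]. Anthony and Salehzadeh Nobari [AS26] certify recall in a single population by sampling the excluded pool, and prove a matching lower bound when nothing was missed. They use the same split into an observable rejection rate and a hidden fraction as we do. Sequential fairness audits with fully observed labels are studied in [CCWR23, PSK26].

**Pure Exploration.** Instance-optimal sampling as $\delta\to0$ is well understood [GK16], also with costs [WSZS25]. General finite-confidence bounds [CGL+17, DKM19] carry extra terms that grow with the number of arms. Li and Cheung [LC26] treat the related problem of finding an arm above a known threshold. Our constants are uniform in $\delta$, $K$ and the instance, including means near $0$ and $1$.

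**Techniques.** Querying both members of a conflicting pair is the witness-set method [BHKR05], and is also the principle of LUCB [KTAS12]. We avoid a union bound by the intersection–union principle [Ber82]. Our confidence bounds combine exponential martingales in the standard way [HRMS21], with weights adapted to the audit. The two-point sample size below is in the spirit of [PJL24], and bounding truncated log-likelihood ratios by Hellinger distance is classical [WS95]. The pairwise description of sublattices is also classical [Top76]. The iterated-logarithm lower bound follows the arguments of [Far64, CL15].

**General Notations.** The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only. Logarithms are natural, $x_+=\max\{x,0\}$, and $\operatorname{logit}x=\log\frac{x}{1-x}$.

## 2 Problem Formulation

Individuals $(X,A,Y)$ are i.i.d., with group $A\in\mathcal A$, $|\mathcal A|=K\ge2$, and label $Y\in\{0,1\}$. The classifier's decision is $f=f(X,A)\in\{0,1\}$. Put

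$$\rho_{y,a}=\mathbb P[f=1\mid Y=y,A=a],\qquad \Delta=\max_{y,a,a'}|\rho_{y,a}-\rho_{y,a'}|.$$

Fix $\gamma\ge0$, $\varepsilon\in(0,1)$ and $\delta\in(0,1/4]$. Write $\Gamma=\gamma+\varepsilon$ and $L=\log(1/\delta)$.

**Definition 1 (Valid auditor).** An auditor is *valid* if it halts almost surely and, with probability at least $1-\delta$, returns FAIR when $\Delta\le\gamma$ and UNFAIR when $\Delta>\Gamma$.

**Partial Feedback and Cost.** The auditor sees $(A,f)$ for free, and also $(X,Y)$ when $f=1$. When $f=0$, the feature alone costs $c_{feat}$. The label, with or without the feature, costs $c_{feat}+c_{lab}\mathbf 1\{Y=0\}$. The *cost* of an auditor is its expected total payment. As in [DSN+25], past records, which lack the labels of rejected individuals, are free and unlimited. Let

$$p_{y|a}=\mathbb P[f=1,Y=y\mid A=a],\qquad b_a=\mathbb P[f=0\mid A=a],\qquad q_{y|a}=\mathbb P[Y=y\mid A=a].$$

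We assume that all $\mathbb P[A=a]$, $p_{y|a}$ and $b_a$ are positive. (`RS-Audit` also needs $p_{y|a}>0$ in order to halt.) The hidden quantities are

$$r_{y,a}=\mathbb P[Y=y\mid f=0,A=a],\qquad r_a=r_{1,a}\in[0,1].$$

An *instance* is a triple $(p,b,r)$. The label of a rejected member of group $a$ has mean price $c_a=c_{feat}+c_{lab}(1-r_a)$. Its price is at most $\bar c=c_{feat}+c_{lab}$.

**Completions.** A *completion* is a candidate value $s\in[0,1]^{\mathcal A}$ for $r$. With $v_{y,a}=b_a/p_{y|a}$, define

$$\rho_{1,a}(x)=\frac1{1+v_{1,a}x},\qquad \rho_{0,a}(x)=\frac1{1+v_{0,a}(1-x)},$$

so that $\rho_{y,a}=\rho_{y,a}(r_a)$. The disparity of a completion is $\Delta(s)=\max_{a\ne a'}G_{aa'}(s_a,s_{a'})$, where

$$G_{aa'}(x,x')=\max\{\rho_{1,a}(x)-\rho_{1,a'}(x'),\ \rho_{0,a'}(x')-\rho_{0,a}(x)\}.$$

The function $G_{aa'}$ decreases in $x$ and increases in $x'$. We call $s$ *fair* if $\Delta(s)\le\gamma$ and *unfair* if $\Delta(s)>\Gamma$.

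We measure distances with the strictly increasing function $\varphi_a=\rho_{0,a}-\rho_{1,a}$:

$$D_a(x,z)=|\varphi_a(x)-\varphi_a(z)|=\sum_y|\rho_{y,a}(x)-\rho_{y,a}(z)|.$$

Then

$$|G_{aa'}(x,x')-G_{aa'}(z,z')|\le D_a(x,z)+D_{a'}(x',z'). \tag{2}$$

## 3 Our Results

Our first result is an explicit bound. Let $\Phi=\sum_{y,a}\Phi_{y,a}$, where

$$\Phi_{y,a}=\frac{b_ac_a}{q_{y|a}}\left(1+\frac{\rho_{y,a}}{\varepsilon}+\frac{\rho_{y,a}^2(1-\rho_{y,a})\,r_{1-y,a}}{\varepsilon^2}\right).$$

**Theorem 1.** *`Interval-Audit` is valid, and on every instance its cost is $\lesssim\Phi\log(K/\delta)$.*

The product $b_ac_a$ is exactly the numerator in (1), and the bracket is at most $3/\varepsilon^2$. So Theorem 1 implies (1). The gain can be polynomial:

- If all rates $\rho_{y,a}$ are $O(\varepsilon)$, the bracket is $O(1)$.
- The $\varepsilon^{-2}$ term is proportional to the false negative rate, because $b_ar_{1-y,a}(1-\rho_{y,a})=q_{1-y|a}(1-\rho_{0,a})(1-\rho_{1,a})$. If that rate is $O(\varepsilon)$ and the $q_{y|a}$ are bounded below, then $\Phi=O(K\bar c/\varepsilon)$.

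We now describe the optimal cost. In Theorems 2–4 and Corollary 1 we take $c_{feat}>0$; no constant depends on its value. For $r\ne s$ in $[0,1]$, let

$$H(r,s)=(\sqrt r-\sqrt s)^2+(\sqrt{1-r}-\sqrt{1-s})^2,\qquad
\Lambda(r,s)=\begin{cases}1+\log\frac rs,&s<r,\\ 1+\log\frac{1-r}{1-s},&s>r,\end{cases}$$

where $\Lambda=\infty$ is allowed. Define the two-point sample size

$$n_\beta(r,s)=\frac{1+\beta/\Lambda(r,s)}{H(r,s)},\qquad n_\beta(r,r)=\infty.$$

As a map into $(0,\infty]$, $n_\beta(r,\cdot)$ is continuous, and it decreases as $s$ moves away from $r$ on either side.

**Definition 2 (Certificate).** Let $B=\prod_a[l_a,u_a]\subseteq[0,1]^{\mathcal A}$ contain $r$. An endpoint $l_a$ is *active* if $l_a>0$, and $u_a$ is *active* if $u_a<1$. Set

$$\operatorname{price}(B)=\sum_ac_a\sum_{\text{active endpoints }e\text{ of group }a}n_L(r_a,e).$$

For fair $r$, the box is an *$\eta$-certificate* if $\Delta\le\Gamma-\eta$ on $B$. For unfair $r$, it is an $\eta$-certificate if $\Delta>\gamma+\eta$ on $B$. Let $\mathcal C_\eta(r)$ be the infimum of the prices of $\eta$-certificates. It is finite for $0\le\eta<\varepsilon$.

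Let $\mathrm{OPT}(r)$ be the infimum, over valid auditors that are told $(p,b)$, of the supremum of the cost over distributions with instance $(p,b,r)$. Such an auditor must be valid everywhere, but may be tailored to $r$.

**Theorem 2 (Optimal cost).** *For every fair or unfair instance,*

$$\mathrm{OPT}(r)\asymp\mathcal C_0(r).$$

*For unfair instances, certificates with at most two active endpoints suffice.*

**Corollary 1.** *Suppose $\gamma=\Delta(r)=0$. Let $\mathcal N$ be the set of $(y,a)$ with $8\varepsilon\le\rho_{y,a}\min\{1,\ b_ar_{1-y,a}/q_{y|a}\}$. Then*

$$L\sum_{(y,a)\in\mathcal N}\Phi_{y,a}\ \lesssim\ \mathrm{OPT}(r)\ \lesssim\ L\,\Phi.$$

The next auditor, like that of Theorem 1, knows none of $p$, $b$ and $r$.

**Theorem 3 (One auditor for all instances).** *For any slack $\xi\in(0,\varepsilon/8]$, `Witness-Audit` is valid and satisfies:*

1. *On fair instances, $\ \mathrm{cost}\lesssim\Big(1+\dfrac{\log\log(\Gamma/\xi)}L\Big)\,\mathcal C_{4\xi}(r)+K\bar c$.*
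2. *On unfair instances, $\ \mathrm{cost}\lesssim K\Big(1+\dfrac{\log K+\log\log(1/\xi)}L\Big)\,\mathcal C_{4\xi}(r)+K\bar c$.*
3. *On all instances, $\ \mathrm{cost}\lesssim\big(\log(K/\delta)+\log\log(\varepsilon/\xi)\big)\,\Phi+K\bar c$.*

By Theorem 2, $\mathcal C_{4\xi}(r)$ is, up to constants, the optimal cost when the opposing threshold is moved $4\xi$ closer. For example, take $\gamma=O(\varepsilon)$ and $\xi=\varepsilon/400$. On every fair instance the cost is then at most a constant times the optimum for tolerance $0.99\varepsilon$, plus $O(K\bar c)$, for all $K$ and $\delta$.

**Theorem 4 (Price of adaptation).** *Let $c_{feat}=1$ and $c_{lab}=0$. Consider any valid auditor, even one that is told $(p,b)$.*

1. *Suppose $K=2$, $\gamma\le1/30$, and $\gamma/\varepsilon$ exceeds a universal constant. Then on some fair instance the cost is $\gtrsim\frac{\log\log(\gamma/\varepsilon)}{L}\,(\mathcal C_{\varepsilon/2}(r)+K\bar c)$.*
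2. *Suppose $\Gamma<1/2$. Then for every $K$ and $\delta$, on some unfair instance the cost is $\gtrsim K(\mathcal C_{\varepsilon/2}(r)+K\bar c)$.*

For $\xi=\varepsilon/8$ and these ranges of thresholds, the overhead in Theorem 3(1) is therefore of optimal order. The overhead in Theorem 3(2) is optimal up to its logarithmic bracket, which is constant when $1/\delta\ge K\log(1/\xi)$.

Finally, in the mixture model, $X$ given $(Y,A)=(y,a)$ has density $\mathcal E_\theta(x)=h(x)\exp(\theta^\top T(x)-W(\theta))$, with $\theta=\theta^*_{y,a}$ in a known convex set $\Theta\subseteq\mathbb R^d$.

**Assumption 1.** All $\rho_{y,a}$ are at least a known positive constant. For $\theta\in\Theta$, the density $\mathcal E_\theta$ is log-concave and $\kappa I\preceq\nabla^2W(\theta)\preceq\lambda I$ with $\kappa>0$. The coordinates of $T$ are polynomials. A ball of known positive radius around each $\theta^*_{y,a}$ lies in $\Theta$.

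`Exp-Audit` of [DSN+25] additionally assumes that $W$ is Lipschitz and that $\|\theta^*_{1,a}-\theta^*_{0,a}\|=\Omega(\sqrt{\log(1/\varepsilon)})$. It pays for some labels and for order $\varepsilon^{-2}$ features.

**Theorem 5.** *In the mixture model, under Assumption 1 alone and with the same access to $f$ and to the family as `Exp-Audit`, there is a valid polynomial-time auditor of cost zero.*

## 4 Fairness Audit under Blackbox Model

We describe the auditors as if the ratios $v_{y,a}$ were known. Appendix A.6 adds a preliminary step that estimates them from free records. The auditors ignore features, so the labels bought from group $a$ form an i.i.d. $\mathrm{Ber}(r_a)$ stream.

**Lemma 1 (Confidence bounds).** *Fix a group $a$, a level $\alpha\le1/4$ and a resolution $\xi>0$. There are a nondecreasing sequence $l_n$ and a nonincreasing sequence $u_n$ in $[0,1]$, determined by the first $n$ labels, with $l_0=0$, $u_0=1$ and the following properties.*

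1. *$\mathbb P[\exists n:l_n>r_a]\le\alpha$ and $\mathbb P[\exists n:u_n<r_a]\le\alpha$.*
2. *Let $0<s<r_a$ with $D_a(r_a,s)\ge\xi$. The first $n$ with $l_n\ge s$ has mean $\lesssim n_\beta(r_a,s)$, where*
$$\beta=\log(1/\alpha)+\log\big(1+\log(D_a(r_a,s)/\xi)\big).$$
*The same holds for $r_a<s<1$ and the first $n$ with $u_n\le s$.*
3. *Decreasing $\alpha$ can only decrease $l_n$ and increase $u_n$.*

**`Interval-Audit`.** Use level $\delta/(2K)$ and resolution $\varepsilon/8$. In each group, buy labels until $\varphi_a(u_n)-\varphi_a(l_n)\le\varepsilon/4$. Let $l$ be the vector of final lower bounds. Return FAIR if $\Delta(l)\le\gamma+\varepsilon/2$, and UNFAIR otherwise.

### 4.1 `Witness-Audit`: Conflict based Audit

Estimating every group to the same accuracy is wasteful when some groups are cheap or far from the threshold. Our second auditor lets the conflicts between groups direct its spending.

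For each group it keeps two pairs of bounds with resolution $\xi$, computed from the same labels. The *loose* bounds $(l_a,u_a)$ have level $\delta/2$. The *strict* bounds $(l_a^*,u_a^*)$ have level $\delta/(2K)$. Buying a *batch* from a group means buying labels until their total price is at least $\bar c$.

> **`Witness-Audit`.** Repeat the following round.
>
> 1. If $\prod_a[l_a^*,u_a^*]$ contains no fair completion, return UNFAIR.
> 2. Look for $a\ne a'$ with $G_{aa'}(l_a,u_{a'})>\Gamma$. If there is no such pair, return FAIR.
> 3. Buy a batch from $a$, a batch from $a'$, and a batch from the next group in a fixed cyclic order.

**Remark 1.** A wrong FAIR verdict requires an error on one fixed violating pair. This is why the loose bounds need no union bound over groups.

## 5 Fairness Audit under Mixture Model

`Exp-Audit` learns each $\theta^*_{y,a}$ from accepted records and then pays to learn the mixture weights. The weights are not needed, since

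$$\rho_{y,a}=\mathbb P_{X\sim\mathcal E_{\theta^*_{y,a}}}[f(X,a)=1].$$

We keep the first step. We then estimate $\rho_{y,a}$ by evaluating $f$ on points simulated from the fitted density. The first step already makes evaluations of this kind, and they involve no individual. The details are in Appendix B.

## 6 Conclusion and Future Work

The cost of a blackbox audit is, up to constants, the price of the cheapest box certificate. One auditor comes close to that price on fair instances, while on unfair instances the search for a violation can cost a factor $K$. We leave open whether the $\log K$ in Theorem 3(2) is needed, and how much can be saved when the features of rejected individuals predict their labels.

## A Appendix for Blackbox Model

Until A.6, the ratios $v_{y,a}$ are known to the auditor. We drop the group index when it is fixed. For $d=|r-s|>0$ and $V=(r+s)(2-r-s)/d^2$, we use the elementary bounds

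$$1/V\le H(r,s)\le2/V,\qquad H(r,s)\le2d,\qquad H(r,s)\le \mathrm{kl}(r,s), \tag{3}$$

where $\mathrm{kl}$ is the Bernoulli relative entropy. The first two inequalities follow from $x+z\le(\sqrt x+\sqrt z)^2\le2(x+z)$.

### A.1 Confidence Bounds

Let $S_n$ be the number of ones among the first $n$ labels. For $j\in\mathbb Z$ and $t=2^j$, put

$$M_n^j(s)=e^{tS_n}/(1-s+se^t)^n.$$

This is nonincreasing in $s$. If the labels have mean at most $s$, it is a nonnegative supermartingale. By Ville's inequality, it then ever reaches $1/\alpha$ with probability at most $\alpha$.

**Lemma 2.** *Let the labels have mean $r$, let $0<s<r\le1$, and put $\omega=\operatorname{logit}r-\operatorname{logit}s\in(0,\infty]$. There is an integer $j$ such that, for every $\beta\ge1$, the first $n$ with $M_n^j(s)\ge e^\beta(1+j_+^2)$ has mean $\lesssim n_\beta(r,s)$. If $\omega<1$ then $2^j\in(\omega/2,\omega]$, and otherwise $j\ge0$.*

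*Proof.* The increments of $\log M^j_n(s)$ are at most $t$ and have mean $g(t)=tr-\log(1-s+se^t)$. Also $\log(1+j_+^2)\le t$. If $g(t)>0$, Wald's identity therefore bounds the mean time by $(\beta+2t)/g(t)$. We choose $t$ in three cases.

*Case $\omega<1$.* Take $t\in(\omega/2,\omega]$. The function $g$ is concave, with $g(0)=0$ and $g(\omega)=\mathrm{kl}(r,s)$. Hence $g(t)\ge H/2$. Here $t\le 1$ and $\Lambda\le2$.

*Case $\omega\ge1$ and $r<e^4s$.* Take $t=1$. Let $s_z$ have logit equal to $\operatorname{logit}s+z$. Then $g'(z)=r-s_z\ge0$ on $[0,1]$. A shift of $z$ by $1/2$ changes $ds_z/dz$ by a factor at most $e^{1/2}<2$. So

$$r-s_{1/2}\ge s_1-s_{1/2}\ge(s_{1/2}-s)/2,$$

which gives $r-s_{1/2}\ge(r-s)/3$. Hence $g(1)\ge(r-s_{1/2})/2\ge H/12$. Here $\Lambda\le5$.

*Case $r\ge e^4s$.* Take $t\in(\frac12\log\frac rs,\log\frac rs]$, so that $t>2$. Then $g(t)\ge tr-se^t\ge(t-1)r\ge tH/4$. Here $\Lambda\le3t$.

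In each case $(\beta+2t)/g(t)\lesssim(1+\beta/\Lambda)/H$. ∎

*Proof of Lemma 1.* We construct $l_n$. Exchanging the two labels gives $u_n$.

The derivative of $\varphi(x)$ with respect to $\operatorname{logit}x$ is

$$\sigma(x)=\rho_1(x)(1-\rho_1(x))(1-x)+\rho_0(x)(1-\rho_0(x))\,x.$$

In this variable, the first summand has logarithmic derivative $-(1-2\rho_1(x))(1-x)-x\in[-1,1]$. The second is symmetric. So $\log\sigma$ is $1$-Lipschitz in $\operatorname{logit}x$. Define

$$w_j(x)=\frac1{10}\left(\frac1{1+j^2}+\frac1{1+\log_2^2(2^j\sigma(x)/\xi)}\right),$$

omitting the second term for $x\in\{0,1\}$. Then $\sum_jw_j(x)\le2(1+\pi)/10<1$.

Call $x$ *excluded by time $n$* if $w_j(x)M_m^j(x)\ge1/\alpha$ for some $j$ and some $m\le n$. The point $1$ is never excluded. Let $l_n$ be the infimum of the points not excluded by time $n$. Monotonicity and part 3 are immediate. If $l_n>r$ then $r$ is excluded, so part 1 follows from Ville's inequality and a union bound over $j$.

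For part 2, take $\omega$ and $j$ from Lemma 2. Suppose first that $\omega\ge1$. Once $M_n^j(s)\ge10(1+j^2)/\alpha$, every $x\le s$ is excluded, and Lemma 2 gives the claim.

Now suppose that $\omega<1$, and define $s'<s$ by $\operatorname{logit}s'=\operatorname{logit}r-1$. By the previous case, $[0,s']$ is excluded after mean time $\lesssim n_\beta(r,s')\le n_\beta(r,s)$. For $x\in[s',s]$, the value $\sigma(x)$ is within a factor $e$ of every value of $\sigma$ on $[s,r]$. Hence

$$2^j\sigma(x)/D(r,s)\in[1/(2e),\,e].$$

It follows that $\log\frac1{\alpha w_j(x)}\lesssim\beta$, uniformly on $[s',s]$. Since $M_n^j(x)\ge M_n^j(s)$, Lemma 2 shows that all of $[s',s]$ is excluded after mean time $\lesssim n_\beta(r,s)$. Adding the two times finishes the proof. ∎

We say that a pair of bounds has *reached* an interval $[l,u]$ once $l_n\ge l$ and $u_n\le u$. This remains true from then on, and inactive endpoints impose no condition. The reaching time $\tau_a$ is a stopping time of the stream of group $a$. By Wald's identity, the total price $P_a$ of the first $\tau_a$ labels has mean $c_a\mathbb E\tau_a$.

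### A.2 Warm-up: Proof of Theorem 1

**Lemma 3.** *If $D_a(r_a,s)\ge\varepsilon/8$, then $c_a/H(r_a,s)\lesssim\Phi_{0,a}+\Phi_{1,a}$.*

*Proof.* Choose $y$ with $z=|\rho_y(s)-\rho_y|\ge\varepsilon/16$, and let $d=|s-r|$. Direct calculation gives $z=\rho_y(s)\,bd/q_y$. Since $\rho_y(s)\le\rho_y+z$, we get $1/d\le(b/q_y)(1+\rho_y/z)$.

We also have $(r+s)(2-r-s)\le4r(1-r)+2d$ and $r(1-r)b/q_y=(1-\rho_y)r_{1-y}$. By (3),

$$\frac1H\le\frac b{q_y}\Big[4(1-\rho_y)r_{1-y}\Big(1+\frac{\rho_y}z\Big)^2+2\Big(1+\frac{\rho_y}z\Big)\Big].$$

The claim follows from $z\ge\varepsilon/16$. ∎

Write $I_a(z)=\{x\in[0,1]:D_a(r_a,x)\le z\}$. Each active endpoint of this interval is at distance exactly $z$ from $r_a$.

`Interval-Audit` has finished with group $a$ by the time its bounds reach $I_a(\varepsilon/8)$. Since $n_\beta\le(1+\beta)/H$, Lemmas 1 and 3 give the cost bound.

With probability at least $1-\delta$, all the intervals always contain their $r_a$. Then the final lower bounds satisfy $D_a(l_a,r_a)\le\varepsilon/4$. By (2), $|\Delta(l)-\Delta(r)|\le\varepsilon/2$, so the verdict is correct. ∎

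### A.3 Performance of `Witness-Audit`

With known ratios, we prove Theorem 3 for all $\xi\le\varepsilon/4$, and with $\mathcal C_{2\xi}$ in place of $\mathcal C_{4\xi}$.

A batch costs between $\bar c$ and $2\bar c$, so a round costs at most $6\bar c$. Given target intervals, at most $1+P_a/\bar c$ batches of group $a$ begin before that group has reached its target. Consequently, if the pair chosen in every round includes a group that has not yet reached its target, then

$$\mathrm{cost}\le6K\bar c+6\sum_ac_a\mathbb E\tau_a. \tag{4}$$

**All instances.** Use the targets $I_a(\varepsilon/4)$ and the strict bounds. Suppose the pair $(a,a')$ is chosen in step 2 and both groups have reached their targets. By Lemma 1(3), their loose bounds have reached them too. Monotonicity and (2) then give

$$G_{aa'}(r_a,r_{a'})>\Gamma-\varepsilon/2.$$

By (2) again, every completion in the strict box has $G_{aa'}>\gamma$. But then step 1 would have returned. So (4) applies, and Lemmas 1 and 3 give part 3. In particular, the auditor halts almost surely.

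**Validity.** If $r$ is fair, UNFAIR is returned only if $r$ leaves the strict box. This has probability at most $\delta$.

If $r$ is unfair, fix a pair with $G_{aa'}(r_a,r_{a'})>\Gamma$. FAIR is returned only if $l_a>r_a$ or $u_{a'}<r_{a'}$ at some time. This also has probability at most $\delta$.

**Widening a certificate.** Let $B$ be a $2\xi$-certificate. Move each endpoint outwards by $D_a$-distance $\xi$, stopping at $0$ or $1$, to obtain $B'$. By (2), $B'$ is a $0$-certificate. Its price is at most that of $B$, and each of its active endpoints $e$ has $D_a(r_a,e)\ge\xi$. We use the intervals of $B'$ as targets.

**Fair instances.** Use the loose bounds. If $a$ and $a'$ have both reached their targets, then $G_{aa'}(l_a,u_{a'})\le\max_{B'}\Delta\le\Gamma$. Such a pair is never chosen, so (4) applies.

Replacing $r_a$ by an endpoint $e$ keeps the completion in $B'$. Comparing both completions with any other group shows that $|\rho_{y,a}(e)-\rho_{y,a}|\le2\Gamma$ for each $y$. Hence $D_a(r_a,e)\le4\Gamma$.

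Lemma 1 therefore applies with $\beta\lesssim L+\log\log(\Gamma/\xi)$. Since $n_\beta\le(1+\beta/L)n_L$, part 1 follows on taking the infimum over $B$.

**Unfair instances.** Use the strict bounds. Once all groups have reached their targets, step 1 returns. Because of the cyclic purchases, this takes at most $K(1+\max_aP_a/\bar c)$ rounds. Hence

$$\mathrm{cost}\le6K\bar c+6K\sum_ac_a\mathbb E\tau_a.$$

Since $D_a\le2$, Lemma 1 applies with $\beta\lesssim L+\log K+\log\log(1/\xi)$. This proves part 2. ∎

### A.4 Lower Bound and Proof of Theorem 2

Fix a law for $(X,A)$ and for the accepted labels that is consistent with $(p,b)$. Under $\mathbb P_s$, let the rejected labels in group $a$ be $\mathrm{Ber}(s_a)$, independently of the features. Purchased labels can then be generated from $K$ independent streams, and all other randomness has a law that does not depend on $s$.

Let $N_a$ count the labels bought from group $a$, and put $m_a=\mathbb E_rN_a$. The cost under $\mathbb P_r$ is at least $T=\sum_ac_am_a$. For lower bounds we may assume $T<\infty$.

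**Lemma 4 (Change of measure).** *If one of $r,s$ is fair and the other is unfair, every valid auditor satisfies*

$$S:=\sum_a\frac{m_a}{n_L(r_a,s_a)}\ge\kappa_0:=\frac1{2400}.$$

*Proof.* Consider one label $Y\sim\mathrm{Ber}(r_a)$ from a group with $s_a\ne r_a$. Put

$$w=\sqrt{\mathbb P_s(Y)/\mathbb P_r(Y)},\qquad \zeta=-2\log w,\qquad \zeta'=\min\{\zeta,L\},\qquad M=\min\{\Lambda,L\}.$$

Then $M\ge1$ and $\zeta'\le M$. We claim that

$$\zeta'^2\le16M^2(1-w)^2,\qquad \zeta'\le1-w^2+5M(1-w)^2.$$

For $w\le1/2$, both hold because $0\le\zeta'\le M$ and $(1-w)^2\ge1/4$. For $w\ge1/2$, we have $\zeta'=\zeta$ and $|\zeta|\le4|1-w|$, and also

$$\zeta\le\frac{2(1-w)}w=1-w^2+\frac{2+w}w(1-w)^2\le1-w^2+5(1-w)^2.$$

This proves the claim.

Next, $H=\mathbb E(1-w)^2+\mathbb E(1-w^2)$. The second term is nonnegative, being the mass of $\mathrm{Ber}(s_a)$ outside the support of $\mathrm{Ber}(r_a)$. Moreover $MH\le2L/n_L$, because $1+L/\Lambda\le2L/M$. Therefore

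$$\mathbb E\zeta'\le\frac{10L}{n_L},\qquad \mathbb E\zeta'^2\le\frac{32L^2}{n_L},\qquad \mathbb P[\zeta>L]\le\frac{32}{n_L}.$$

Let $Z$ be the sum of $\zeta$ over all purchased labels, where groups with $s_a=r_a$ contribute zero. If $Z>L/2$, one of three events occurs under $\mathbb P_r$.

- Some $\zeta$ exceeds $L$. This has probability at most $32S$.
- The sum of the conditional means of the $\zeta'$ exceeds $L/4$. That sum is at most $10L\sum_aN_a/n_L(r_a,s_a)$, so Markov's inequality gives probability at most $40S$.
- The stopped martingale of centred $\zeta'$ exceeds $L/4$. Its second moment is at most $32L^2S$, so this has probability at most $512S$.

Let $E$ be the event that the auditor gives the verdict of $r$. Then

$$\delta\ge\mathbb P_s(E)\ge\mathbb E_r[e^{-Z}\mathbf 1_E]\ge\sqrt\delta\,(1-\delta-584S).$$

So $584S\ge1-\delta-\sqrt\delta\ge1/4$. ∎

**Lemma 5 (Two endpoints suffice).** *Suppose a box $\prod_a[l_a,u_a]$ contains no fair completion. Then there are $a,a'$, possibly equal, such that no fair completion has both $s_a\ge l_a$ and $s_{a'}\le u_{a'}$.*

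*Proof.* The fair completions are closed under coordinatewise maximum. Indeed, let $z=s\vee s'$ with $s,s'$ fair, and fix $a\ne a'$. We may assume $z_{a'}=s_{a'}$. Since $z_a\ge s_a$, we get $G_{aa'}(z_a,z_{a'})\le G_{aa'}(s_a,s_{a'})\le\gamma$. The argument for the minimum is symmetric.

Suppose that each pair $(a,a')$ had a fair completion $s^{aa'}$ meeting the two conditions. Then $\bigwedge_{a'}s^{aa'}$ is at most $u$ in every coordinate and at least $l_a$ in coordinate $a$. So $\bigvee_a\bigwedge_{a'}s^{aa'}$ is a fair completion in the box, a contradiction. ∎

**Lower bound for fair $r$.** Let

$$B=\prod_a\{x:n_L(r_a,x)\ge3m_a/\kappa_0\}.$$

This is a box containing $r$. By continuity, equality holds at each active endpoint, so its price is at most $6T/\kappa_0$.

Suppose $B$ contained an unfair $s$. Keep the two coordinates of a violating pair and reset the others to their values in $r$. The result is still unfair and has $S\le2\kappa_0/3$, contradicting Lemma 4. So $B$ is a $0$-certificate.

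**Lower bound for unfair $r$.** Let

$$B=\prod_a\{x:c_an_L(r_a,x)\ge2T/\kappa_0\}.$$

Every $s\in B$ has $S\le\kappa_0/2$, so by Lemma 4 none is fair. By Lemma 5, all but two endpoints can be moved to $0$ or $1$ without admitting a fair completion. The resulting certificate has price at most $4T/\kappa_0$.

**Upper bound.** Fix a $0$-certificate $B$ of finite price. For each active lower endpoint, run the test of Lemma 2 with $\beta=\log(2/\delta)$. For each active upper endpoint, run its mirror image. Abandon a test after $m$ labels. If all tests cross their thresholds, return the verdict of $r$. Otherwise run `Interval-Audit` on fresh labels with error $\delta/2$. If told a different $(p,b)$, run `Interval-Audit` directly.

A completion with the opposite verdict lies beyond some active endpoint. By Ville's inequality, that endpoint's test crosses with probability at most $\delta/2$. So the auditor is valid.

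At $r$, the tests cost $\lesssim\operatorname{price}(B)$ by Lemma 2. The fallback has finite cost, and its probability tends to zero as $m\to\infty$. Hence $\mathrm{OPT}(r)\lesssim\mathcal C_0(r)$. ∎

*Proof of Corollary 1.* By (2), $\prod_aI_a(\varepsilon/2)$ is a $0$-certificate. By Lemma 3, its price is $\lesssim L\Phi$.

For the lower bound, let $(1,a)\in\mathcal N$; the case $y=0$ is symmetric. Change only $r_a$, to $s=r+d$, where

$$d=\frac{2\varepsilon q_1}{b(\rho_1-2\varepsilon)}\le\frac{4\varepsilon q_1}{b\rho_1}\le\frac{1-r}2.$$

Then $\rho_1(s)=\rho_1-2\varepsilon$, so the new completion is unfair. Also $\Lambda(r,s)\le2$. Lemma 4 and (3) give

$$m_a\gtrsim LV\ge L\max\{r(1-r)/d^2,\ 1/d\}.$$

Substituting $d\le4\varepsilon q_1/(b\rho_1)$ and using $\rho_1\ge\varepsilon$ yields $c_am_a\gtrsim L\Phi_{1,a}$. Now sum over $\mathcal N$, in which each group occurs at most twice. ∎

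### A.5 Proof of Theorem 4

We use the laws $\mathbb P_s$ of A.4. Any positive ratios $v_{y,a}$ can be realized, by taking $b_a=(1+1/v_{0,a}+1/v_{1,a})^{-1}$ and $p_{y|a}=b_a/v_{y,a}$.

**Part 1.** Take all $v_{y,a}=1$. For $x\in[0,1/4]$, the completion $(\frac12+x,\frac12)$ has

$$\Delta=\frac1{3/2-x}-\frac23.$$

This increases from $0$ to $2/15$ with slope at least $4/9$.

Let $\ell=\log\log(\gamma/\varepsilon)$. For integers $0\le j\le e^\ell/\log\ell$, put $g_j=\gamma\ell^{-j}\ge\varepsilon$. Within the family above, let $r^j$ have $\Delta=\gamma-g_j$, and let $s$ have $\Delta=\gamma+2\varepsilon$.

The rates are $1$-Lipschitz, so $\Delta\le\gamma$ on the box of half-width $g_j/2$ around $r^j$. Hence

$$\mathcal C_{\varepsilon/2}(r^j)+K\bar c\lesssim L/g_j^2.$$

It therefore suffices to find $j$ with $\mathbb E_{r^j}N_1>\ell/(6000g_j^2)$. Suppose there is none.

We have $|r_1^j-s_1|\le7g_j$, so $\chi^2(\mathrm{Ber}(r_1^j)\,\|\,\mathrm{Ber}(s_1))\le300g_j^2$. For an event $E\subseteq\{N_1\le m\}$ determined by the run, Cauchy–Schwarz on the first $\lfloor m\rfloor$ labels of the stream gives

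$$\mathbb P_{r^j}(E)^2\le\mathbb P_s(E)\,e^{300mg_j^2}. \tag{5}$$

In particular, since $\mathbb P_s[\text{FAIR}]\le1/4$, we get $\mathbb P_{r^j}[\text{FAIR},\ N_1\le1/(2000g_j^2)]\le0.55$. Define

$$E_j=\Big\{\frac1{2000g_j^2}<N_1\le\frac{\ell}{600g_j^2}\Big\}.$$

Validity and Markov's inequality give $\mathbb P_{r^j}(E_j)\ge0.75-0.55-0.1=0.1$. By (5), $\mathbb P_s(E_j)\ge e^{-\ell/2}/100$.

For $\ell\ge4$ the events $E_j$ are disjoint. Their $\mathbb P_s$-probabilities sum to at least $e^{\ell/2}/(100\log\ell)$, which exceeds $1$ for large $\ell$. This is a contradiction.

**Part 2.** Take $v_{0,a}=1$ for all $a$, $v_{1,a}=3K/\delta$ for $a<K$, and $v_{1,K}=1/3$. The zero completion has $\Delta=0$. For $a<K$, let $r^a$ equal $1/K$ in coordinate $a$ and zero elsewhere.

On the box $\{s:s_a\ge\delta/K\}$ we have $\rho_{1,a}\le1/4$ and $\rho_{1,K}\ge3/4$. So $r^a$ is unfair, and

$$\mathcal C_{\varepsilon/2}(r^a)\le n_L(1/K,\delta/K)\le\frac{2K}{(1-\sqrt\delta)^2}\le8K.$$

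Let $m=K(K-1)/4$. Under the zero completion, some group $a<K$ receives at most $K/4$ of the first $\lfloor m\rfloor$ label purchases in expectation. Couple this run with the run under $r^a$. The two agree until a purchased label equals $1$, which happens within those purchases with probability at most $1/4$.

Under $r^a$, the auditor therefore returns UNFAIR within $m$ purchases with probability at most $\delta+1/4\le1/2$. It returns UNFAIR with probability at least $3/4$, so its cost is at least $m/4\ge K^2/32$. ∎

### A.6 Estimating the Free Quantities

We now complete the proofs of Theorems 1 and 3 by removing knowledge of $v$. For Theorem 1, put $\xi=\varepsilon/8$.

Read free records and count the $3K$ cells $\{A=a,f=1,Y=y\}$ and $\{A=a,f=0\}$. Stop at the first $N\ge n_0$ at which every count is at least $N^{3/4}$. This happens almost surely. Let $\hat v_{y,a}$ be the corresponding ratios of counts.

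Run the auditor on fresh labels with ratios $\hat v$, thresholds $\gamma+\xi$ and $\Gamma-\xi$, and error $\delta/2$. Conditionally on the records, this is a run with known ratios on the instance given by $(\hat v,r)$. Its tolerance is at least $3\varepsilon/4\ge4\xi$, so A.2 and A.3 apply. Write $\hat\Delta$ for its disparity function.

Let $F_n$ be the event that, after $n$ records, some count differs from its mean by more than $n^{2/3}$. By Hoeffding's inequality, even conditionally on any one record,

$$\mathbb P(F_n)\le\pi_n:=6K\exp\big(-2(n^{2/3}-1)^2/n\big).$$

We take $n_0$ large, depending only on $(K,\varepsilon,\delta,\xi)$. In particular, we require $\sum_{n\ge n_0}\pi_n\le\delta/2$.

**Outside $F_N$.** Every ratio of mean to count lies in $1\pm n_0^{-1/12}$. For large $n_0$ this gives $|\log(\hat v_{y,a}/v_{y,a})|\le\xi$, and hence $|\hat\Delta-\Delta|\le\xi$ on the whole cube. The verdict of $r$ is preserved, which proves validity.

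Every $4\xi$-certificate becomes a $2\xi$-certificate for the new problem. Halving $\delta$ changes its price by at most a constant factor. Each of $\rho_{y,a}$, $1-\rho_{y,a}$ and $b_a/q_{y|a}=v_{y,a}/(1+v_{y,a}r_{y,a})$ changes by a factor at most $e^\xi$. So all the stated cost bounds hold on this event.

**On $F_N$.** Let $R_a(n)$ count the rejected members of group $a$ among the first $n$ records. Then $\hat v_{y,a}\le R_a(N)$. By the bounds that hold on all instances, the conditional cost is at most $C'\sum_ac_aR_a(N)$, plus $O(K\bar c)$ for `Witness-Audit`. Here $C'$ depends only on $(K,\varepsilon,\delta,\xi)$.

Writing $R_a(n)$ as a sum of indicators gives $\mathbb E[R_a(n)\mathbf 1_{F_n}]\le nb_a\pi_n$. So, for large $n_0$, the first term contributes at most

$$C'\sum_ac_ab_a\sum_{n\ge n_0}n\pi_n\le\sum_ac_ab_a\le\min\{\Phi,K\bar c\}.$$

This is absorbed in each of the stated bounds. ∎

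## B Appendix for Mixture Model

We use the following result. It is Theorem 3.1 of [LWZ23] with standard probability amplification, and is the subroutine `TruncEst` of [DSN+25].

**Fact.** *Under Assumption 1, suppose one can evaluate $f(\cdot,a)$, sample from $\mathcal E_\theta$ and project onto $\Theta$. From samples of $\mathcal E_{\theta^*_{y,a}}$ conditioned on $f(X,a)=1$, one can compute $\hat\theta\in\Theta$ with $\|\hat\theta-\theta^*_{y,a}\|\le\eta$ with probability at least $1-\delta'$. For fixed constants in Assumption 1, the sample size and time are polynomial in $d$, $1/\eta$ and $\log(1/\delta')$.*

*Proof of Theorem 5.* The accepted records with $(Y,A)=(y,a)$ are exactly such samples, and they are free. Apply the Fact to each $(y,a)$ with $\eta=\varepsilon/(4\sqrt\lambda)$ and $\delta'=\delta/(4K)$. When it succeeds,

$$\mathrm{KL}(\mathcal E_{\theta^*}\|\mathcal E_{\hat\theta})=W(\hat\theta)-W(\theta^*)-\nabla W(\theta^*)^\top(\hat\theta-\theta^*)\le\lambda\eta^2/2.$$

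By Pinsker's inequality, the two laws are within $\varepsilon/8$ in total variation.

Draw $\lceil32\varepsilon^{-2}\log(8K/\delta)\rceil$ points from $\mathcal E_{\hat\theta}$, and let $\hat\rho_{y,a}$ be the fraction accepted by $f(\cdot,a)$. By Hoeffding's inequality, it is within $\varepsilon/8$ of its mean except with probability $\delta/(4K)$.

With probability at least $1-\delta$, all $2K$ estimates thus satisfy $|\hat\rho_{y,a}-\rho_{y,a}|\le\varepsilon/4$. The resulting estimate of $\Delta$ has error at most $\varepsilon/2$. Returning FAIR exactly when this estimate is at most $\gamma+\varepsilon/2$ is therefore valid. No feature or label of a rejected individual is requested, so the cost is zero. ∎
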